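# Dimension-Free Gradient Complexity of Least Squares over Quasi-Nonexpansive Fixed Point Sets for Every Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iiduka formulated classifier ensemble learning as least squares over the fixed point set of a quasi-nonexpansive mapping and sought a method whose step sizes need not be tuned. This paper determines how many gradients such a problem requires when the mapping is a black box and the dimension is unrestricted. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Hessian eigenvalues, let $D$ bound the norm of a solution, and let $k$ be the number of indices with $\lambda_j>j\epsilon/D^2$. An algorithm whose only inputs are $\epsilon,\delta,D$ finds a point with objective value at most $\epsilon$ above the optimum and fixed point residual at most $\delta$. It uses $O(k+1)$ exact gradients and $O(k+1+D^2\delta^{-2}\log(k+2))$ evaluations of the mapping. Conversely, for every prescribed nonzero spectrum with $k\ge256$ and $\delta\le D/\sqrt k$, every randomized method needs more than $k/256$ gradients, under any dimension-independent budget for the mapping. When only an interval $[\mu,L]$ containing the spectrum is prescribed, the minimax error after $n$ gradients is found exactly in the limit $\delta\to0$, together with an algorithm attaining it. This error is asymptotic to $LD^2/(8n)$ for $\mu=0$ and has linear rate $((L-\mu)/(L+\mu))^2$ for $\mu>0$.**

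***Index Terms*—classifier ensemble, fixed point, least squares, lower bound, oracle complexity, quasi-nonexpansive mapping**

## I. Introduction

Choosing the weights of a *classifier ensemble* under sparsity and diversity constraints is a least-squares problem whose feasible set has no cheap projection. Iiduka [1] represented this set as the *fixed point set* of a *quasi-nonexpansive* mapping $Q$ and alternated applications of $Q$ with stochastic gradient steps. A stated aim of that work was to avoid choosing step sizes beforehand, because good values change with the dataset. Its line search still needs a prescribed step range, and its guarantees are asymptotic. This leaves two questions. Which feature of the data determines the cost of the problem? Can one algorithm attain that cost without being told the feature?

The algorithm in [1] descends from the hybrid steepest descent method [2] and its quasi-nonexpansive versions, for which rates are known under additional conditions [3]. Conjugate gradient directions have been proposed to speed up such methods [4]. Recent bounds for hierarchical problems [5], [6], [7] assume a convex or monotone lower level, whereas $\mathrm{Id}-Q$ need not be monotone. The closest lower bound is due to Garber [8], who showed that methods using a weak proximal oracle cannot be accelerated. He counts calls to the constraint oracle and leaves gradients free. Here the lower bounds are on gradients.

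We answer both questions for exact gradients in the dimension-free black-box model. The relevant feature is the index
$$k_\epsilon:=\#\{j\ge1:\lambda_j>j\epsilon/D^2\}.\tag{1}$$
Algorithm 1 has no step size and receives no spectral information, yet it uses $O(k_\epsilon+1)$ gradients (Theorem III.1). This count has no logarithmic factor and does not depend on how large the leading eigenvalues are. For each individual spectrum with $k_\epsilon\ge256$, and for residual tolerance at most $D/\sqrt{k_\epsilon}$, it is optimal up to an absolute constant, even among randomized methods that know the spectrum (Theorem IV.1).

The second contribution concerns spectra known only to lie in $[\mu,L]$. As the residual tolerance tends to zero, we obtain the exact minimax error for every number of gradients (Theorems III.2 and IV.2). Its linear rate is the classical rate of steepest descent. Thus no choice of search directions recovers the conjugate gradient rate on this class.

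Several ingredients come from earlier work. The projection onto two half-spaces is Haugazeau's [9]; Combettes [10] applied it to quadratic objectives using the inverse Hessian. Without constraints, spectral decay has been exploited by conjugate gradients [11], Nyström preconditioning [12], and eigenspace extraction [13]. Serious and null steps come from bundle methods [14]. Exact complexities for unconstrained and proximal problems appear in [15], [16], [17], and Algorithm 2 was derived along the lines of [18]. The lower bounds use rotation invariance in the manner of [19], and a hidden target approached through intermediate points also occurs in [8].

Section II fixes the problem and the oracle model. The algorithms are in Section III, the matching lower bounds in Section IV, and closing remarks in Section V. All proofs are in the appendices.

## II. Mathematical Preliminaries

### A. Definitions and Notation

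We write $P_C$ for the Euclidean projection onto a nonempty closed convex set $C\subset\mathbb R^N$, and put
$$W(x,c):=\{v\in\mathbb R^N:\langle x-c,v-c\rangle\le0\}.$$
For $c\ne x$ this is a half-space at distance $\|x-c\|$ from $x$, and $W(x,x)=\mathbb R^N$.

Let $Q:\mathbb R^N\to\mathbb R^N$ have a nonempty fixed point set $\mathrm{Fix}(Q)$. It is *quasi-firmly nonexpansive* if $\|Q(y)-u\|^2+\|y-Q(y)\|^2\le\|y-u\|^2$ for all $y$ and all $u\in\mathrm{Fix}(Q)$. Equivalently,
$$\mathrm{Fix}(Q)\subset W(y,Q(y))\qquad(y\in\mathbb R^N).\tag{2}$$
Averaging a quasi-nonexpansive mapping with the identity gives such a mapping, keeps the fixed points, and halves the *residual* $\|y-Q(y)\|$. We call $Q$ *fixed-point closed* if every limit of a sequence whose residuals tend to zero is a fixed point.

The following facts about Haugazeau's construction are standard.

**Proposition II.1** *Let $G$ be a closed half-space meeting $W(x,c)$, and let $c^+:=P_{W(x,c)\cap G}(x)$.*

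(i) *$\|c^+-x\|^2\ge\|c-x\|^2+\mathrm{dist}(c,G)^2$.*

(ii) *Every $u\in W(x,c)\cap G$ lies in $W(x,c^+)$, and hence $\|c^+-x\|^2+\|c^+-u\|^2\le\|x-u\|^2$.*

(iii) *Let $Q$ satisfy (2) and let $\delta>0$. Starting from $c=z$, replace $c$ by $P_{W(z,c)\cap W(c,Q(c))}(z)$ as long as $\|c-Q(c)\|>\delta$. After at most $1+\mathrm{dist}(z,\mathrm{Fix}(Q))^2/\delta^2$ evaluations, this stops at a point $\Pi_\delta(z)$ with $\mathrm{Fix}(Q)\subset W(z,\Pi_\delta(z))$.*

### B. Classifier Ensemble Problem

Let $z_m\in\mathbb R^N$ collect the outputs of $N$ classifiers on the $m$th of $M$ training samples, and let $l_m$ be its label. The problem in [1] is to minimize
$$f(x)=\frac1{2M}\sum_{m=1}^M(\langle z_m,x\rangle-l_m)^2\tag{3}$$
subject to $x\ge0$, $\|x\|_1\le t_1$, and $f_{\rm div}(x)\ge t_2$. Here
$$f_{\rm div}(x):=\sum_{m=1}^M\left(\langle[z_m],x\rangle-\langle z_m,x\rangle^2\right),$$
and $[z_m]$ is the entrywise square of $z_m$. If the feasible set is nonempty, it is the fixed point set of a quasi-firmly nonexpansive, fixed-point closed mapping built from one projection and two subgradient projections [1, Section II-C]. A gradient of (3) and an evaluation of this mapping each cost one pass over the training set.

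### C. Main Problem and Oracle Model

**Problem II.1** *Let $f$ be a least-squares function on $\mathbb R^N$, that is, a nonnegative quadratic. Let $Q$ be Borel measurable and quasi-firmly nonexpansive. Suppose that $f$ attains its minimum $f^\star$ over $\mathrm{Fix}(Q)$ at a point $x^\star$ with $\|x^\star\|\le D$. Given $\epsilon,\delta>0$, find $\hat x$ such that*
$$f(\hat x)-f^\star\le\epsilon,\qquad\|\hat x-Q(\hat x)\|\le\delta.\tag{4}$$

These are the two quantities controlled in [1, Theorem III.1]. As there and in [5], the objective bound is one-sided. The Hessian of $f$ is denoted by $H$ and its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j:=0$ for $j>N$. We assume neither strict convexity nor an error bound.

A *method* for a class $\mathcal C$ of instances is subject to the following rules.

(B1) A *gradient call* at $x$ returns $f(x)$ and $\nabla f(x)$. An *evaluation* at $x$ returns $Q(x)$. Query points are arbitrary and may be chosen adaptively and at random.

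(B2) The output has residual at most $\delta$. The number of evaluations has a finite bound, which may depend on $\mathcal C$, $\delta$, the gradient budget, and an upper bound on $f(0)$. It may not depend on $N$ or otherwise on the instance.

Over methods making at most $n$ gradient calls, define
$$\mathcal R_n(\mathcal C,\delta):=\inf_{\text{methods}}\ \sup_{(f,Q)\in\mathcal C}\mathbb E\left[f(\hat x)-f^\star\right].$$

## III. Fixed Point Optimization Algorithms

### A. Algorithm Without a Step-Size Rule

Algorithm 1 learns curvature only when its model of $f$ is shown to be inaccurate. It keeps a subspace $V$, an orthonormal basis matrix $U$ of $V$, and the product $HU$. At a base point $x$ and for $\nu>0$, the model is
$$\begin{aligned}\hat H&:=HU(U^\top HU+\nu I)^{-1}U^\top H,\\ \hat f(y)&:=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle y-x,\hat H(y-x)\rangle,\end{aligned}\tag{5}$$
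with $\hat H:=0$ if $V=\{0\}$. Working with $\hat f$ needs no gradient call. One pass through the outer loop is called an *epoch*. If the set in step 8 is empty, we put $c:=\infty$ and read $\|c-x\|$ as $+\infty$.

---

**Algorithm 1** Spectrum-adaptive fixed point optimization algorithm

**Require:** $\epsilon,\delta,D>0$

1. $x\leftarrow0$, $V\leftarrow\{0\}$, $s\leftarrow0$
2. **loop**
3. $\quad\nu\leftarrow(1+\dim V)\epsilon/D^2$, $\rho\leftarrow\sqrt{\epsilon/(8\nu)}$, $r\leftarrow\min\{\rho,\delta/2\}$, $c\leftarrow x$; form (5)
4. $\quad$**while** $\|c-x\|<\rho$ **do**
5. $\qquad y\leftarrow$ a minimizer of $\hat f$ over $\{v:\|v-c\|\le r\}$
6. $\qquad$**if** $\|y-Q(y)\|>\delta$ **then** $G\leftarrow W(y,Q(y))$
7. $\qquad$**else** mark $y$ and set $G\leftarrow\{v:\langle\nabla\hat f(y),v-y\rangle\le0\}$, or $G\leftarrow\emptyset$ if $\nabla\hat f(y)=0$
8. $\qquad c\leftarrow P_{W(x,c)\cap G}(x)$
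9. $\quad$**end while**
10. $\quad\bar y\leftarrow$ a point with least $\hat f$ among those marked in this epoch, if any
11. $\quad$**if** $\bar y$ exists and $f(\bar y)>\hat f(\bar y)+\epsilon$ **then** (*null epoch*)
12. $\qquad V\leftarrow V+\mathrm{span}\{(H-\hat H)(\bar y-x)\}$
13. $\quad$**else** (*serious epoch*)
14. $\qquad$record $\bar y$ if it exists, and set $s\leftarrow s+\|c-x\|^2$
15. $\qquad$**if** $s>D^2$ **then return** a recorded point with least $f$, **else** $x\leftarrow c$
16. **end loop**

---

**Theorem III.1** *On every instance of Problem II.1, Algorithm 1 stops and returns a point satisfying (4). With $k=k_\epsilon$ as in (1), it makes at most $54(2k+1)$ gradient calls and at most*
$$27(2k+1)+\left(5+\tfrac12\ln(6k+2)\right)\frac{D^2}{\delta^2}$$
*evaluations of $Q$.*

One always has
$$k_\epsilon\le\min\left\{\operatorname{rank}H,\ \lambda_1D^2/\epsilon,\ D\sqrt{\operatorname{tr}H/\epsilon}\right\}.$$
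If $\lambda_j\le Lj^{-a}$ with $a\ge0$, then $k_\epsilon\le(LD^2/\epsilon)^{1/(1+a)}$. For the ensemble problem, the index is controlled by the diversity of the uniformly weighted ensemble.

**Corollary III.1** *Suppose that the problem of Subsection II-B is feasible and $t_1>0$. Let $\mathbf 1:=(1,\dots,1)^\top$ and*
$$\bar k:=1+t_1\sqrt{\frac{Nf_{\rm div}(\mathbf 1/N)}{M\epsilon}}.$$
*Then Algorithm 1 with $D=t_1$ achieves (4) in $O(\bar k+t_1^2\delta^{-2}\log(\bar k+1))$ passes over the training set.*

### B. Algorithm for a Known Spectral Interval

Suppose that $\mu I\preceq H\preceq LI$ with known $0\le\mu<L$. Put $T_0:=0$ and
$$a_j:=\sqrt{1+LT_j},\qquad b_j:=\sqrt{1+\mu T_j},$$
where, for $j\ge1$, $T_j$ is the unique positive solution of
$$(L-\mu)T_j=a_ja_{j-1}+b_jb_{j-1}.\tag{6}$$
The sequence $(T_j)$ is well defined and increasing (Lemma A.2). Define also
$$\gamma_j:=1+\frac{\mu a_ja_{j-1}+Lb_jb_{j-1}}{L-\mu},\qquad A:=\frac{H-\mu I}{L-\mu},\qquad B:=\frac{LI-H}{L-\mu}.$$
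The products with $A$ and $B$ below are obtained from $Hd_{j-1}=g_j-g_{j-1}$.

---

**Algorithm 2** Fixed point optimization algorithm for a known spectral interval

**Require:** $0\le\mu<L$, $\delta>0$, $n\ge1$

1. $x_0:=0$, $p_0:=0$, $q_0:=0$, $g_0:=\nabla f(0)$
2. **for** $j=1,\dots,n$ **do**
3. $\quad\tilde x_j:=x_{j-1}+\gamma_j^{-1}\left[(a_j-a_{j-1})p_{j-1}+(b_j+b_{j-1})q_{j-1}-(T_j-T_{j-1})g_{j-1}\right]$
4. $\quad x_j:=\Pi_\delta(\tilde x_j)$, $d_{j-1}:=x_j-x_{j-1}$
5. $\quad$**if** $j<n$ **then** $g_j:=\nabla f(x_j)$, $p_j:=p_{j-1}+a_{j-1}Ad_{j-1}$, $q_j:=b_{j-1}Bd_{j-1}-q_{j-1}$
6. **end for**
7. **return** $\hat x:=x_j$ with probability $(T_j-T_{j-1})/T_n$

---

**Theorem III.2** *On every instance of Problem II.1 with $\mu I\preceq H\preceq LI$, Algorithm 2 makes $n$ gradient calls, satisfies (B2), and gives*
$$\mathbb E\left[f(\hat x)-f^\star\right]\le\frac{D^2}{2T_n}.$$

One more call allows the best $x_j$ to be returned, which makes the guarantee deterministic.

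## IV. Comparisons with Arbitrary Methods

The hard mappings in this section have the properties listed in [1, Proposition II.1(i), (ii)]. They are quasi-firmly nonexpansive and fixed-point closed, and each has exactly one fixed point.

### A. Prescribed Spectrum

Fix $D$ and a finite list $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of positive numbers. Let $\mathcal C_\lambda$ consist of the instances, in all dimensions, whose nonzero Hessian eigenvalues are exactly this list.

**Theorem IV.1** *Let $n\ge1$, suppose that $\lambda$ has at least $200n$ entries, and let $0<\delta\le D/(16\sqrt n)$. Then*
$$\mathcal R_n(\mathcal C_\lambda,\delta)\ge\frac{\lambda_{200n}D^2}{256\,n}.$$
*Consequently, if $k_\epsilon\ge256$ and $\delta\le D/\sqrt{k_\epsilon}$, every method with expected error at most $\epsilon$ on $\mathcal C_\lambda$ needs more than $k_\epsilon/256$ gradient calls.*

In this range, Theorems III.1 and IV.1 show that the gradient complexity is $\Theta(k_\epsilon)$, with constants independent of the spectrum.

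### B. Prescribed Spectral Interval

Let $\mathcal C_{\mu,L}$ consist of the instances, in all dimensions, with $\mu I\preceq H\preceq LI$.

**Theorem IV.2** *For $0\le\mu<L$, $n\ge1$, and $\delta>0$,*
$$\frac{D^2}{2T_n}-3LD\delta\le\mathcal R_n(\mathcal C_{\mu,L},\delta)\le\frac{D^2}{2T_n}.$$
*If $\mu=0$, the limiting value $D^2/(2T_n)$ lies between $LD^2/(8n)$ and $LD^2/(6n)$ and is asymptotic to the former. If $\mu>0$ and $\theta:=(L-\mu)/(L+\mu)$, then*
$$\frac{\mu D^2}{2(\theta^{-2n}-1)}\le\frac{D^2}{2T_n}\le\frac{LD^2}{2(\theta^{-2n}-1)}.$$

Without constraints, the corresponding rates are of order $LD^2/n^2$ and $((\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu))^{2n}$. The gap arises because points with small residual need not form a convex set.

## V. Conclusion

For small residual tolerances, the dimension-free gradient complexity of least squares over a quasi-nonexpansive fixed point set is governed by the index (1), and an algorithm without step sizes attains it. For a prescribed spectral interval, the minimax error was computed exactly in the limit of vanishing tolerance. The lower bounds concern the black-box class and do not assert that the particular mapping in [1] is hard. The algorithms use exact gradients; the corresponding spectral law for sampled gradients is not settled here.

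## Appendix A: Proofs of Proposition II.1 and Lemmas

*Proof of Proposition II.1:* (i) Since $c^+\in W(x,c)$, we have $\|c^+-x\|^2\ge\|c-x\|^2+\|c^+-c\|^2$. Now use $c^+\in G$.

(ii) The first assertion is the variational inequality for the projection. Expanding $\|x-u\|^2$ gives the second.

(iii) By (2), (ii), and induction, every iterate satisfies $\mathrm{Fix}(Q)\subset W(z,c)$. Hence the projections are defined and $\|c-z\|\le\mathrm{dist}(z,\mathrm{Fix}(Q))$. By (i), each replacement increases $\|c-z\|^2$ by more than $\delta^2$. □

The next lemma shows that, once $\nu$ is large enough, every failure of the model uncovers a fixed fraction of one leading direction.

**Lemma A.1** *The matrix in (5) satisfies $0\preceq\hat H\preceq H$. Suppose that $e:=(H-\hat H)d$ satisfies $\langle d,e\rangle>4\nu\|d\|^2$. Then $e\notin V$. Let $w:=(e-P_Ve)/\|e-P_Ve\|$, and let $E$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. If $\nu\ge3\lambda_{k+1}$, then $\|P_Ew\|^2>1/3$.*

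*Proof:* For any $d$, put $v:=U(U^\top HU+\nu I)^{-1}U^\top Hd\in V$. Then $e=H(d-v)$ and $P_Ve=\nu v$. Therefore
$$\langle d,e\rangle=\langle d-v,H(d-v)\rangle+\nu\|v\|^2\ge\nu\|v\|^2.\tag{7}$$
This proves $\hat H\preceq H$, and $\hat H\succeq0$ is clear.

If $\langle d,e\rangle>4\nu\|d\|^2$, then $e\neq0$ and $\nu\|d\|<\|e\|/4$. By (7),
$$\|P_Ve\|^2=\nu^2\|v\|^2\le\nu\|d\|\|e\|\le\|e\|^2/4.$$
Thus $e\notin V$, $\langle w,e\rangle\ge(\sqrt3/2)\|e\|$, and $\nu\|d-v\|\le(3/4)\|e\|$. When $\nu\ge3\lambda_{k+1}$, it follows that
$$\|e-P_Ee\|\le\lambda_{k+1}\|d-v\|\le\|e\|/4.$$
Hence $\|P_Ew\|\|e\|\ge\langle w,P_Ee\rangle\ge(\sqrt3/2-1/4)\|e\|$, and $(\sqrt3/2-1/4)^2>1/3$. □

**Lemma A.2** *Equation (6) has a unique positive solution. It exceeds $T_{j-1}$ and is continuous in $\mu\in[0,L)$. Moreover,*
$$L\frac{a_{j-1}}{a_j}+\mu\frac{b_{j-1}}{b_j}\le L-\mu.\tag{8}$$
*If $\mu>0$, then $(\theta^{-2n}-1)/L\le T_n\le(\theta^{-2n}-1)/\mu$. If $\mu=0$, then $3n\le LT_n\le4n$ and $LT_n/n\to4$.*

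*Proof:* The function $T\mapsto(L-\mu)T-a_{j-1}\sqrt{1+LT}-b_{j-1}\sqrt{1+\mu T}$ is convex and tends to $+\infty$. It is negative at $0$ and equals $-2b_{j-1}^2$ at $T_{j-1}$. So it has one positive zero, which exceeds $T_{j-1}$. It changes sign there, which gives continuity by induction.

Put $\alpha:=a_{j-1}/a_j$ and $\beta:=b_{j-1}/b_j$. Since $(L-\mu)T_j=a_j^2-b_j^2$, (6) reads $a_j^2(1-\alpha)=b_j^2(1+\beta)$. We also have $\mu a_j^2(1-\alpha^2)=Lb_j^2(1-\beta^2)$. Dividing gives
$$L\beta+\mu\alpha=L-\mu.$$
Since $(1+LT)/(1+\mu T)$ increases with $T$, we have $\alpha\le\beta$. This gives (8) and $\alpha\le\theta\le\beta$. Hence $b_n\le\theta^{-n}\le a_n$, which is the claim for $\mu>0$.

For $\mu=0$, (6) reads $a_j(a_j-a_{j-1})=2$. Hence $a_1=2$ and $L(T_j-T_{j-1})=4-4/a_j^2$, which lies in $[3,4)$ and tends to $4$. □

Both lower bounds use the following construction. Let $X$ be a Euclidean space, $f_0$ a nonnegative quadratic on $X$, and $u\in X$. Let $y_0,\dots,y_n\in X$ be possibly random *waypoints*, and put $y_{n+1}:=u$. Fix $\mu\ge0$ and $r,\eta_0,\omega>0$, and draw $\eta$ uniformly from $[0,\eta_0]$. For $x\in X$, let $j(x)$ be the least $j$ such that
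$$\|x-y_j\|\le r\quad\text{or}\quad\|y_j-u\|\le\|x-u\|.$$
On $X\times\mathbb R$, define $f(x,t):=f_0(x)+\mu t^2/2$ and
$$Q(x,t):=\begin{cases}(u,\eta)&\text{if }|t-\eta|<\omega,\\(x,\ t+\omega\,\mathrm{sgn}(\eta-t))&\text{else if }\|x-y_{j(x)}\|\le r,\\((x+y_{j(x)})/2,\ t)&\text{otherwise.}\end{cases}\tag{9}$$

**Lemma A.3** *The mapping (9) is quasi-firmly nonexpansive and fixed-point closed, and $\mathrm{Fix}(Q)=\{(u,\eta)\}$.*

*Proof:* The residual is $\omega$ in the second case and exceeds $r/2$ in the third. In the first case it equals the distance to $(u,\eta)$. This identifies the fixed point set and proves closedness. Inclusion (2) is trivial in the first case. It follows from $|t-\eta|\ge\omega$ in the second case and from $\|y_{j(x)}-u\|\le\|x-u\|$ in the third. □

The instance is presented to a method after rotating $X$ by a Haar-distributed orthogonal matrix $O$. The matrix $O$, the number $\eta$, the waypoints, and the seed of the method are independent. We describe all vectors in the unrotated coordinates.

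Suppose that the method makes at most $n$ gradient calls and submits at most $K$ points in all, including its output. A point belongs to *stage $i$* if exactly $i$ gradient calls have been answered before it is submitted.

In the *modified run*, evaluations in stage $i$ are answered using only the last two cases of (9), with $\min\{j(x),i\}$ in place of $j(x)$ and $\mathrm{sgn}\,0:=1$. This run is halted if it would exceed either budget. Let $g_i$ be the $X$-component of its $i$th gradient, or $0$ if there is none. Note that $g_1,\dots,g_i$ do not depend on $y_i,\dots,y_n$.

**Lemma A.4** *Let $r\ge2\delta$ and $\dim X>2K$. The probability space can be chosen to carry independent standard Gaussian vectors $\xi_1,\dots,\xi_K\in X$ such that the subspaces*
$$S_i:=\mathrm{span}\{\xi_1,\dots,\xi_K,\ y_0,\dots,y_i,\ g_1,\dots,g_i\}$$
*have the following properties.*

(i) *The $X$-component of every stage-$i$ point of the modified run lies in $S_i$.*

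(ii) *Outside an event of probability at most $2^{K+1}\omega/\eta_0$, the condition*
$$\|P_{S_i}(u-y_i)\|\le r/2\qquad(i=0,\dots,n)\tag{10}$$
*implies that the $X$-component of the true output is within distance $r$ of one of $y_0,\dots,y_n$.*

*Proof:* (i) Expose $O$ one vector at a time. Given its restriction to the subspace $S$ exposed so far, $O$ is uniform among the orthogonal extensions. Hence the unrotated form of a newly submitted vector is a known element of $S$ plus a multiple of a uniform unit vector in $S^\perp$. Generate this unit vector by projecting a fresh $\xi_\ell$ onto $S^\perp$ and normalizing. Compute the answer in unrotated coordinates, and then expose $O$ on the answer using independent randomness.

This procedure produces the correct joint law. Every submitted vector lies in the span of the $\xi_\ell$ and the earlier answers. An evaluation in stage $i$ adds only one of $y_0,\dots,y_i$ to that span, so (i) follows by induction.

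(ii) Fix $O$, the waypoints, and the seed. The modified run depends on $\eta$ only through at most one sign per submitted point. Thus fewer than $2^K$ values of $t$ can occur as $\eta$ varies. The probability that one of them is within $\omega$ of $\eta$ is at most $2^{K+1}\omega/\eta_0$. Exclude this event and assume (10).

If $x\in S_i$ and $\|x-y_i\|>r$, then, since $x-y_i\in S_i$,
$$\|x-u\|^2-\|y_i-u\|^2=\|x-y_i\|^2-2\langle x-y_i,u-y_i\rangle\ge\|x-y_i\|\left(\|x-y_i\|-r\right)>0.$$
So $j(x)\le i$ for every $x\in S_i$. By (i), every answer in the modified run agrees with (9), and the two runs coincide. The output is not in the first case of (9). It is not in the third case either, where the residual exceeds $r/2\ge\delta$. So it is in the second case, with $j(x)\le n$. □

## Appendix B: Proofs of Theorems III.1 and III.2

*Proof of Theorem III.1:* We first count the null epochs. In such an epoch, $d:=\bar y-x$ has norm at most $\rho+r\le2\rho$. Therefore
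$$\langle d,(H-\hat H)d\rangle=2\left(f(\bar y)-\hat f(\bar y)\right)>2\epsilon=16\nu\rho^2\ge4\nu\|d\|^2.$$
By Lemma A.1, each null epoch adds a unit vector $w\perp V$ to the basis of $V$.

By (1), $\lambda_{k+1}\le(k+1)\epsilon/D^2$. Hence $\nu\ge3\lambda_{k+1}$ as soon as $\dim V\ge3k+2$, and every vector added from then on has $\|P_Ew\|^2>1/3$. The added vectors are orthonormal, so $\sum\|P_Ew\|^2\le\dim E=k$. Thus there are at most $(3k+2)+3k=6k+2$ null epochs, and at all times
$$\rho^2=\frac{D^2}{8(1+\dim V)}\ge\frac{D^2}{48k+24}.$$

Next, every nonempty $G$ has distance at least $r$ from the current $c$. In step 6, the distance exceeds $\delta-r\ge r$. In step 7, optimality on the ball gives $y=c-r\nabla\hat f(y)/\|\nabla\hat f(y)\|$, so the distance equals $r$. By Proposition II.1(i), an epoch therefore makes at most $\lceil\rho^2/r^2\rceil\le1+4\rho^2/\delta^2$ evaluations.

Each serious epoch increases $s$ by at least $\rho^2$. So at most $48k+24$ serious epochs leave $s\le D^2$, and the algorithm stops within $27(2k+1)$ epochs.

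There is one initial gradient call. A null epoch makes two calls, at $\bar y$ and at $w$, which give $Hd=\nabla f(\bar y)-\nabla f(x)$ and $Hw=\nabla f(w)-\nabla f(0)$. A serious epoch makes at most two, at $\bar y$ and at the new base point, and the final epoch makes at most one. The total is at most $54(2k+1)$.

The sum of $\rho^2$ is at most $D^2+D^2/8$ over the serious epochs and at most $(D^2/8)(1+\ln(6k+2))$ over the null epochs. This gives the stated number of evaluations.

It remains to prove correctness. Every recorded point has residual at most $\delta$. Suppose that no recorded point has $f\le f^\star+\epsilon$. Then every point $y$ marked in a serious epoch satisfies
$$\hat f(y)\ge\hat f(\bar y)\ge f(\bar y)-\epsilon>f^\star\ge\hat f(x^\star),$$
where the last inequality uses $\hat H\preceq H$. By convexity of $\hat f$, we get $\langle\nabla\hat f(y),x^\star-y\rangle<0$. Together with (2), this shows that every set $G$ in a serious epoch contains $x^\star$.

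By Proposition II.1(ii) and induction, each serious epoch then ends with a finite $c$ satisfying
$$\|c-x\|^2\le\|x-x^\star\|^2-\|c-x^\star\|^2.$$
Null epochs change neither $x$ nor $s$. Summing gives $s\le\|x^\star\|^2\le D^2$ at all times, which contradicts termination. □

*Proof of Corollary III.1:* Feasible points satisfy $\|x\|\le\|x\|_1\le t_1$. With $H=M^{-1}\sum_mz_mz_m^\top$,
$$\sum_{j\ge2}\lambda_j\le\operatorname{tr}H-\frac{\langle\mathbf 1,H\mathbf 1\rangle}{N}=\frac NMf_{\rm div}(\mathbf 1/N).$$
If $k=k_\epsilon\ge2$, the left side is at least $(k-1)\lambda_k>(k-1)^2\epsilon/t_1^2$. Hence $k\le\bar k$, and Theorem III.1 applies. □

*Proof of Theorem III.2:* The matrices $A$ and $B$ are positive semidefinite. From the definitions and (6),
$$a_j^2A+b_j^2B=I+T_jH,\qquad a_ja_{j-1}A-b_jb_{j-1}B=T_jH-(\gamma_j-1)I.\tag{11}$$
For the analysis, define $g_n,p_n,q_n$ by the formulas in step 5, and put $x_{n+1}:=x^\star$ and $d_n:=x^\star-x_n$. Let $\bar p_0=\bar q_0=0$ and
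$$\bar p_{j+1}:=\bar p_j+a_jd_j,\qquad\bar q_{j+1}:=b_jd_j-\bar q_j,$$
so that $p_j=A\bar p_j$ and $q_j=B\bar q_j$. Define
$$\Phi_j:=\tfrac12\langle\bar p_j,A\bar p_j\rangle+\tfrac12\langle\bar q_j,B\bar q_j\rangle\ge0,\qquad m_j:=a_jp_j-b_jq_j-T_jg_j-x_j.$$
The first identity in (11) gives, for $0\le j\le n$,
$$\begin{aligned}\Phi_{j+1}-\Phi_j&=\langle a_jp_j-b_jq_j,d_j\rangle+\tfrac12\|d_j\|^2+\tfrac12T_j\langle d_j,Hd_j\rangle\\&=\langle m_j,d_j\rangle+T_j\left(f(x_{j+1})-f(x_j)\right)+\tfrac12\left(\|x_{j+1}\|^2-\|x_j\|^2\right).\end{aligned}$$
Sum over $j$ and use summation by parts. Since $\Phi_0=0$, $m_0=0$, and $T_0=0$,
$$\sum_{j=1}^n(T_j-T_{j-1})\left(f(x_j)-f^\star\right)\le\tfrac12\|x^\star\|^2+\sum_{j=1}^n\langle m_j-m_{j-1},x^\star-x_j\rangle.\tag{12}$$
The second identity in (11) and $g_j=g_{j-1}+Hd_{j-1}$ give
$$m_j=a_jp_{j-1}+b_jq_{j-1}-T_jg_{j-1}-x_{j-1}-\gamma_jd_{j-1}.$$
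By step 3, $m_j-m_{j-1}=\gamma_j(\tilde x_j-x_j)$. Proposition II.1(iii) now shows that the last sum in (12) is nonpositive. Dividing by $T_n$ proves the error bound.

Finally, $\|x_j-x^\star\|\le\|\tilde x_j-x^\star\|$, and $\tilde x_j$ is a fixed linear combination of earlier iterates and gradients. Since $f\ge0$, we have $\|g_0\|^2\le2Lf(0)$. By induction, all $\|\tilde x_j-x^\star\|$ are bounded in terms of $n,\mu,L,D$, and an upper bound on $f(0)$. Proposition II.1(iii) then gives (B2). □

## Appendix C: Proofs of Theorems IV.1 and IV.2

In both proofs we fix a method and bound its expected error on a random instance. Some fixed instance then has at least that expected error. By (B2), the budget $K$ can be fixed before $\dim X$ and $\omega$ are chosen.

*Proof of Theorem IV.1:* Let $H$ be positive semidefinite on $X$ with nonzero spectrum $\lambda$, and let $f_0(x):=\langle x,Hx\rangle/2$. Let $E$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_{200n}$. Choose orthonormal $e_0,\dots,e_n\in\ker H$ and independent uniform unit vectors $\phi_0,\dots,\phi_n\in E$. Put
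$$h:=\frac D{2\sqrt n},\qquad u:=h\sum_{j=0}^ne_j,\qquad y_i:=h\sum_{j<i}e_j+\frac h2(e_i+\phi_i).$$
Use (9) with $\mu=0$, $\eta_0=D/2$, and $r=h/4\ge2\delta$. The instance belongs to $\mathcal C_\lambda$, and $f^\star=f(0)=0$.

We verify (10). Let
$$F_i:=\mathrm{span}\{g_1,\dots,g_i,\phi_0,\dots,\phi_{i-1}\}\subset\operatorname{range}H,\qquad\alpha_i:=\|P_{F_i}\phi_i\|.$$
The subspace $F_i$ has dimension at most $2n$ and is independent of $\phi_i$. Enlarge $P_EF_i$ to a subspace of $E$ of dimension $2n$. The squared norm of the projection of $\phi_i$ onto it is at least $\alpha_i^2$. It has the Beta$(n,99n)$ distribution, with mean $0.01$ and variance below $10^{-4}/n$. By Chebyshev's inequality, $\mathbb P[\alpha_i^2>0.03]\le1/(4n)$. Since $\alpha_0=0$, all $\alpha_i^2$ are at most $0.03$ with probability at least $3/4$.

The vectors $y_0,\dots,y_i,g_1,\dots,g_i$ lie in
$$S_i':=F_i+\mathrm{span}\{e_0,\dots,e_{i-1},\ e_i+\phi_i\}.$$
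Write $v\in S_i'$ as $a+b+t(e_i+\phi_i)$ with $a\in F_i$ and $b\in\mathrm{span}\{e_0,\dots,e_{i-1}\}$. Since $u-y_i=\frac h2(e_i-\phi_i)+h\sum_{j>i}e_j$,
$$\langle v,u-y_i\rangle=-\frac h2\langle a,\phi_i\rangle,\qquad\|v\|^2\ge\|a+t\phi_i\|^2+t^2\ge\frac{\|a\|^2}2.$$
Thus, on the above event,
$$\|P_{S_i'}(u-y_i)\|\le h\alpha_i/\sqrt2\le0.123\,h.\tag{13}$$

Next let $Z:=\mathrm{span}\{\xi_1,\dots,\xi_K\}$, $Y:=\operatorname{range}H+\mathrm{span}\{e_0,\dots,e_n\}$, and $\tau:=\|P_YP_Z\|$. Then $\mathbb E[\tau^2]\le K\dim Y/\dim X$, which tends to zero as $\dim X\to\infty$. For $v\in Y$ and $z\in Z$, we have $\|v+z\|^2\ge(1-\tau^2)\max\{\|v\|,\|z\|\}^2$. As $S_i\subset S_i'+Z$, $S_i'\subset Y$, and $u-y_i\in Y$, it follows for $\tau<1$ that
$$\|P_{S_i}(u-y_i)\|\le\frac{\|P_{S_i'}(u-y_i)\|+\tau\|u-y_i\|}{\sqrt{1-\tau^2}}.$$
Since $r/2=0.125\,h$, (13) implies (10) when $\tau$ is small enough.

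Take $\dim X$ large and $\omega$ small. By Lemma A.4, with probability at least $1/2$ the $X$-component $x$ of the output is within $h/4$ of some $y_i$ with $i\le n$. In that case $\|P_Ex\|\ge h/4$, and
$$f_0(x)\ge\frac{\lambda_{200n}h^2}{32}=\frac{\lambda_{200n}D^2}{128\,n}.$$
The error is always nonnegative, so the first assertion follows.

For the second, take $n:=\lfloor k_\epsilon/256\rfloor\ge1$. Then $\delta\le D/(16\sqrt n)$ and $\lambda_{200n}\ge\lambda_{k_\epsilon}>256n\epsilon/D^2$. Hence $\mathcal R_n(\mathcal C_\lambda,\delta)>\epsilon$. □

*Proof of Theorem IV.2:* Theorem III.2 gives the upper bound, and Lemma A.2 gives the estimates of $T_n$. It suffices to prove the lower bound for $\mu>0$, since $\mathcal C_{\mu,L}\subset\mathcal C_{0,L}$ and $T_n$ is continuous in $\mu$.

We first construct a tridiagonal matrix. For $1\le j<n$, put
$$\sigma_j:=\frac{La_{j-1}/a_j+\mu b_{j-1}/b_j}{L-\mu},\qquad\sigma_j':=\frac{La_{j+1}/a_j+\mu b_{j+1}/b_j}{L-\mu}.$$
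Choose $\beta_1>0$ and set $\beta_{j+1}:=(2-\sigma_j)\beta_j/\sigma_j'$. These numbers are positive by (8). For $\zeta=(\zeta_0,\dots,\zeta_n)$, define
$$\mathcal A(\zeta):=\sum_{j=1}^n\beta_ja_{j-1}a_j\left(\frac{\zeta_{j-1}}{a_{j-1}}-\frac{\zeta_j}{a_j}\right)^2,\qquad\mathcal B(\zeta):=\sum_{j=1}^n\beta_jb_{j-1}b_j\left(\frac{\zeta_{j-1}}{b_{j-1}}+\frac{\zeta_j}{b_j}\right)^2.$$
The cross terms cancel in the sum, so $\mathcal A(\zeta)+\mathcal B(\zeta)=(L-\mu)\sum_jh_j^2\zeta_j^2$ for some $h_0,\dots,h_n>0$. Fix $\eta_0\in(0,D)$ and scale $\beta_1$ so that $\sum_jh_j^2=D^2-\eta_0^2$.

Define a symmetric tridiagonal matrix $J$ by
$$\mathcal J(\zeta):=\sum_{i,j}J_{ij}h_ih_j\zeta_i\zeta_j=\frac{L\mathcal A(\zeta)+\mu\mathcal B(\zeta)}{L-\mu}.$$
Since $\mathcal A,\mathcal B\ge0$, we have $\mu I\preceq J\preceq LI$. Comparing coefficients gives $J_{j-1,j}h_{j-1}h_j=-\beta_j$ for $1\le j\le n$, and
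$$J_{jj}h_j^2=\sigma_j\beta_j+\sigma_j'\beta_{j+1}=2\beta_j\qquad(1\le j<n).$$
So $\Delta_j:=\beta_j-J_{jj}h_j^2/2$ vanishes for $1\le j<n$.

To find $\Delta_n$, note that $\mathcal A$ vanishes at $a:=(a_j)_j$ and $\mathcal B$ vanishes at $b':=((-1)^jb_j)_j$. Hence
$$\mathcal J(a)-\mathcal J(b')=\sum_jh_j^2(\mu a_j^2-Lb_j^2)=-(L-\mu)\sum_jh_j^2.$$
Expanding the left side instead, and using (6), gives
$$\sum_{j=0}^nJ_{jj}h_j^2(a_j^2-b_j^2)-2\sum_{j=1}^n\beta_j(a_ja_{j-1}+b_jb_{j-1})=-2(L-\mu)\sum_{j=1}^nT_j\Delta_j.$$
Therefore $\Delta_n=(D^2-\eta_0^2)/(2T_n)$.

Now let $X$ be the space of $(n+1)\times p$ matrices, with rows indexed by $0,\dots,n$ and the Frobenius inner product. Fix a unit vector $e\in\mathbb R^p$, and let $v_j\in X$ have $e$ in row $j$ and zeros elsewhere. Put
$$f_0(x):=\tfrac12\langle x,Jx\rangle-\tfrac12J_{00}h_0\langle v_0,x\rangle+\frac{L^2D^2}{8\mu},\qquad y_i:=\sum_{j<i}h_jv_j,\qquad u:=y_{n+1}.$$
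The constant makes $f_0$ nonnegative. We have $f_0(y_0)=f_0(y_1)$ and $f_0(y_j)-f_0(y_{j+1})=\Delta_j$ for $1\le j\le n$. Thus
$$f_0(y_i)-f_0(u)=\frac{D^2-\eta_0^2}{2T_n},\qquad\|\nabla f_0(y_i)\|\le\tfrac32LD\qquad(0\le i\le n).\tag{14}$$
Use (9) with $r=2\delta$. The instance belongs to $\mathcal C_{\mu,L}$, and $f(0)$ does not depend on $p$ or $\omega$.

Let $Z\subset\mathbb R^p$ be spanned by all rows of $\xi_1,\dots,\xi_K$. Let $X_i$ consist of the matrices whose rows $i,\dots,n$ lie in $Z$. Then $X_i$ contains every $\xi_\ell$ and $y_0,\dots,y_i$. Since $J$ is tridiagonal, $\nabla f_0(X_{i-1})\subset X_i$. Lemma A.4(i) and induction give $S_i\subset X_i$, and hence
$$\|P_{S_i}(u-y_i)\|\le\|P_{X_i}(u-y_i)\|\le D\|P_Ze\|.$$
Moreover, $\mathbb E[\|P_Ze\|^2]\le(n+1)K/p$. So the probability of (10) tends to one as $p\to\infty$.

Let $p\to\infty$ and $\omega\to0$. By Lemma A.4(ii), (14), and convexity, with probability tending to one the error of the output is at least
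$$\frac{D^2-\eta_0^2}{2T_n}-3LD\delta-\frac{\mu\eta_0^2}2.$$
On the remaining event it is at least $-f^\star$, which is bounded independently of $p$ and $\omega$. Taking expectations and then letting $\eta_0\to0$ proves the lower bound. □
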